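# Partial Shocks, Local Shocks, and Slow Convergence in Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arieli and Young (2016) showed that aggregate shocks make better reply learning fast in generic weakly acyclic games: the convergence time stays bounded as the population size $N$ grows. Their shocks can halt a change of strategy completely, and they reach a whole population at once. We show that neither feature can be dropped, for revision protocols whose switching rates are proportional to payoff gains up to constant factors. First, suppose shocks cannot push switching rates below a given positive fraction of their normal level. Then there is an open set of $3\times3$ games, all supermodular and dominance solvable, in which the worst-case convergence time is exponential in $N$, however the shocks are correlated. For the Smith protocol in an entry game, we find the critical correlation exactly in the limit as a dominance margin vanishes. Second, suppose each population consists of $K$ equal groups with independent shocks. Then, on an open set of such games, the worst-case time is $\exp(\Theta(K))$. With three players, both lower bounds hold in games that also have an ordinal potential.

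KEYWORDS: Population games, aggregate shocks, convergence time, supermodular games, dominance solvability.

## 1. OVERVIEW

AN EQUILIBRIUM IS A USEFUL PREDICTION about a large population only if the population can find it in a reasonable time. Conditions for this have been obtained in several evolutionary models (Kreindler and Young (2013), Oyama, Sandholm, and Tercieux (2015), Ellison, Fudenberg, and Imhof (2016)). On the other side, uncoupled procedures may need a number of steps that is exponential in the number of players (Hart and Mansour (2010)).

Arieli and Young (2016), henceforth AY, found that learning can be slow even when the game is fixed and only the population size $N$ grows. In their model, individuals switch to better strategies at rates that depend on the gain. They constructed a weakly acyclic three-player game in which the time to approach equilibrium is exponential in $N$. They also found a remedy. Let each possible switch be turned on and off at random, for everyone at once. Then the convergence time is bounded in $N$ in every generic weakly acyclic game.

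This remedy asks a great deal of the shocks. They must stop a switch entirely, and they must stop it everywhere. AY remark that their analysis extends to many other distributions, including ones with common and idiosyncratic components, provided the shocks can steer the process along the required paths (their footnotes 13 and 17). They leave open how restrictive this proviso is. Their slow game hides a narrow exit in a cycle of best replies, so one might hope that moderate correlation is enough in better behaved games.

We show that it is not, using a game of market entry with three strategies per player. The game is supermodular, and two rounds of strict dominance solve it.

Our first result concerns *partial* shocks. Fix $\eta>0$, and suppose that every switching rate lies between $\eta$ times the gain and the gain itself. Within this range the rates may be set in any way, even by a planner who watches the process and wants it to converge. For suitable payoffs, and from an open set of initial states, the process needs exponential time to come close to equilibrium (Theorem 1). In particular, no fixed degree of correlation short of perfect can replace the shocks of AY.

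The same theorem locates the boundary. The entry game has a profit parameter $a\in(0,1/2)$ and a dominance margin $\kappa$. Under the Smith protocol, let each decision obey the common shock with probability $r$ and a private coin otherwise. If $r>1-2a$, the convergence time is bounded. If $r<1-2a$ and $\kappa$ is small, it is exponential.

Our second result concerns *local* shocks, which are complete but independent across groups. On an open set of games, the worst-case time is at least exponential in the reciprocal of the Herfindahl index of the group sizes. With $K$ equal groups it is $\exp(\Theta(K))$ (Theorem 2). This interpolates between the bounded time at $K=1$ and the exponential time at $K=N$.

Our third result is that cycles of pure better replies are not the cause. With three players, both lower bounds hold in supermodular, dominance solvable games in which every pure better reply path terminates (Theorem 3).

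Dominance solvable supermodular games are usually regarded as easy to learn. Adaptive play converges in them (Milgrom and Roberts (1990)), as do monotone imitation dynamics from interior states (Samuelson and Zhang (1992)). The closest precedent for our construction is the work of Berger and Hofbauer (2006) and Hofbauer and Sandholm (2011), extended by Mertikopoulos and Viossat (2022), on the survival of dominated strategies. From Hofbauer and Sandholm we borrow the "feeble twin," a slightly inferior copy of a strategy that is replenished as long as play keeps cycling. In their examples, the cycle is present before the twin is added. Here the twin generates the cycle, and the cycle withstands arbitrary bounded manipulation of the rates. The mechanism resembles the rebound oscillator formed by two mutually inhibiting neurons (Perkel and Mulloney (1974)). The passage from a deterministic trap to an exponential waiting time follows Benaïm and Weibull (2003) and AY; see Benaïm, Hofbauer, and Sorin (2005) for set-valued dynamics.

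Sections 2 and 3 set out the model. Sections 4, 5, and 6 treat partial shocks, local shocks, and ordinal potential games, respectively. Section 7 concludes, and the appendices contain the remaining proofs.

## 2. PRELIMINARIES

Let $G$ be a finite normal-form game. Each player position $p$ is filled by a population of $N$ individuals. A *state* $x$ lists the share $x_i^p$ of population $p$ that uses strategy $i$. States lie in the product of simplices $\chi$, which we equip with the sup norm. Strategy $i$ earns the expected payoff $u_i^p(x)$ against the other populations. The *deviation* of $x$ from equilibrium is
$$d(x)=\max_p\Big[\max_j u_j^p(x)-\sum_i x_i^pu_i^p(x)\Big].$$
All payoffs in our examples lie in $[-2,2]$.

A game is *dominance solvable* if iterated deletion of strategies that are strictly dominated by pure strategies leaves a single profile. That profile is the unique Nash equilibrium, and it is strict. Such games are weakly acyclic, meaning that some better reply path leads to equilibrium from every pure profile. They form an open set.

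A game is *supermodular* if the strategy sets can be linearly ordered so that each player's gain from moving up is nondecreasing in each opponent's strategy. It is *strictly* supermodular if these gains are strictly increasing, which is an open condition. Let $k^p$ be the rank of player $p$'s strategy. Adding a small positive multiple of $k^p\sum_{q\ne p}k^q$ to the payoff of each player $p$ makes a supermodular game strictly supermodular. Hence every neighborhood of a supermodular, dominance solvable game contains a nonempty open set of strictly supermodular, dominance solvable games.

## 3. THE LEARNING PROCESS

### 3.1. Switching Rates

A *transition* is a triple $e=(p,i,j)$ with $i\ne j$. We write
$$x_e=x_i^p,\qquad \gamma_e(x)=[u_j^p(x)-u_i^p(x)]_+,$$
and let $v_e$ be the vector that moves a unit mass of population $p$ from $i$ to $j$.

In a *learning process* $X=X^N$, individuals switch one at a time. Their switching rates may depend on their identities, on the history, and on exogenous randomness. Formally, the rates are predictable intensities.

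DEFINITION 1: A learning process has *floor* $\eta\in(0,1]$ if there is a constant $\Lambda>0$, independent of $N$, such that every individual who can make a transition $e$ always does so at a rate between $\eta\Lambda\gamma_e(X)$ and $\Lambda\gamma_e(X)$.

The constant $\Lambda$ only fixes the unit of time.

Following AY, a *responsive protocol* assigns to each transition a rate $\rho_e$ that is a Lipschitz function of $(u_i^p,u_j^p)$, vanishes when $\gamma_e=0$, and is at least $\lambda\gamma_e$ for some $\lambda>0$. Thus, for some $\Lambda$,
$$\lambda\gamma_e\le\rho_e\le\Lambda\gamma_e. \tag{1}$$
The *Smith protocol* is $\rho_e=\gamma_e$ (Smith (1984)).

### 3.2. Shocks

In AY, each transition has a shock variable $A_e(t)\in\{0,1\}$, which is redrawn by a fair coin at the times of a unit-rate Poisson process. These variables are exogenous and mutually independent, and the switching rate is $A_e\rho_e$. We weaken this specification in two ways.

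*Partial shocks.* The rate $\rho_e$ is multiplied by a factor that stays in $[\eta_0,1]$, where $\eta_0>0$. Whatever the law of these factors, the process has floor $\eta_0\lambda/\Lambda$. Our leading example is *shocks of correlation* $r\in[0,1]$. Each decision obeys $A_e$ with probability $r$ and a fresh private fair coin otherwise, so the rate is
$$\Big(rA_e(t)+\frac{1-r}{2}\Big)\rho_e. \tag{2}$$
Shocks are purely idiosyncratic at $r=0$, and they are those of AY at $r=1$.

*Local shocks.* Each population $p$ is divided into at most $K$ groups, with shares $w_k^p$. Group $k$ has its own independent copy $A_e^k$ of the shock variables, and its members switch at the rates $A_e^k\rho_e$. The *effective number of groups* is
$$K_{\rm eff}=\Big(\max_p\sum_k(w_k^p)^2\Big)^{-1}.$$
It is at most $\min(K,N)$, and it equals $K$ when there are $K$ equal groups.

### 3.3. Convergence Time

Let $T_\varepsilon$ be the first time at which $d(X)\le\varepsilon$. Let $T_\varepsilon^*\ge T_\varepsilon$ be the first time from which $d(X)\le\varepsilon$ holds forever. We prove lower bounds for $T_\varepsilon$ and upper bounds for $T^*_\varepsilon$.

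DEFINITION 2: The convergence time is *bounded* if, for each $\varepsilon>0$, $\mathbb E\,T^*_\varepsilon$ is bounded over all large $N$ and all initial conditions. The process is *exponentially slow* if there are $\varepsilon,c>0$ and a nonempty open set $V\subset\chi$ such that, for all large $N$,
$$\mathbb P(T_\varepsilon\le e^{cN})\le e^{-cN}\quad\text{whenever }X(0)\in V.$$

AY call convergence fast if, for each precision, the expected time average of $d(X)$ meets that precision over all long enough windows, uniformly in large $N$ and in the initial state. A bounded convergence time implies this property, and exponential slowness rules it out.

The following upper bounds are proved in Appendix B. The second uses the steering idea of AY.

PROPOSITION 1: *Fix a dominance solvable game and $\varepsilon>0$.*

*(i) For every process with a positive floor, there is $c'$ such that $\mathbb E\,T_\varepsilon^*\le e^{c'N}$.*

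*(ii) For every responsive protocol, there are $c'$ and $N_0$ such that, under local shocks, $\mathbb E\,T_\varepsilon^*\le e^{c'K}$ for all $K$ and all $N\ge N_0$.*

*Both bounds hold from every initial condition.*

## 4. CONVERGENCE TIME UNDER PARTIAL SHOCKS

### 4.1. An Entry Game

A firm can stay out of a market ($O$), enter and compete softly ($S$), or enter and compete hard ($H$). Entry earns $a$, less $1$ if the rival competes hard. Competing hard costs $\kappa$ and brings no benefit. For $0<\kappa<a<1/2$, let $E(a,\kappa)$ be the symmetric two-player game with the following row payoffs:

| | $O$ | $S$ | $H$ |
|---|---|---|---|
| $O$ | $0$ | $0$ | $0$ |
| $S$ | $a$ | $a$ | $a-1$ |
| $H$ | $a-\kappa$ | $a-\kappa$ | $a-1-\kappa$ |

Strategy $S$ strictly dominates $H$. Once $H$ is deleted, $S$ strictly dominates $O$. The game is supermodular when one player's strategies are ordered $O<S<H$ and the other's are ordered in reverse.

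THEOREM 1: *Let $0<a<1/2$.*

*(i) Suppose $\eta\in(0,1]$ and $a<\eta/(1+\eta)$. For every sufficiently small $\kappa>0$, there is a neighborhood of $E(a,\kappa)$ in which every learning process with floor $\eta$ is exponentially slow.*

*(ii) Consider $E(a,\kappa)$ under the Smith protocol with shocks of correlation $r$. If $r<1-2a$, the process is exponentially slow for every sufficiently small $\kappa>0$. If $r>1-2a$, the convergence time is bounded for every $\kappa\in(0,a)$.*

Thus every positive floor produces exponential delay on an open set of strictly supermodular, dominance solvable games. By Proposition 1(i), the order $\exp(\Theta(N))$ is exact. For responsive protocols without aggregate shocks, part (i) strengthens the lower bound of AY: it needs only two players, and the game is dominance solvable.

COROLLARY 1: *Under the Smith protocol, let the shock variables $A_e$ be redrawn from a distribution $F$ on $[0,1]$ other than the point mass at $0$. The convergence time is bounded in every dominance solvable game if and only if $0$ belongs to the support of $F$.*

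### 4.2. Proof Outline of Theorem 1

Suppose population 1 is in the market and more than a share $a$ of its members compete hard. Population 2 then stays out. The hard competitors slowly turn soft, and eventually entry becomes profitable for population 2.

When $\kappa$ is small, an outsider gains almost as much from $H$ as from $S$. Whatever the shocks do, at least about $\eta/(1+\eta)$ of the entrants therefore choose $H$. Entry is completed before many of them turn soft. If this share exceeds $a$, population 1 is driven out, and the roles are reversed.

If the share can be held below $a$, a long spell of shocks that discourages hard entry ends the alternation.

### 4.3. Proof of Theorem 1

An *$\eta$-path* of a game is an absolutely continuous solution in $\chi$ of
$$\dot z=\sum_e\alpha_e(t)\,z_e\,\gamma_e(z)\,v_e, \tag{3}$$
where the multipliers $\alpha_e(t)\in[\eta,1]$ are measurable. For given multipliers and a given initial state, the solution exists and is unique.

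DEFINITION 3: A nonempty closed set $W\subset\chi$ is an *$\eta$-trap* if there are $L\ge1$ and $\varrho>0$ with the following property. For every $\eta$-path starting in $W$, there is $t\in[1,L]$ such that $d(z)\ge\varrho$ on $[0,t]$ and every state within distance $\varrho$ of $z(t)$ belongs to $W$.

A trap necessarily has nonempty interior in $\chi$.

For later use, we construct the trap in a slightly larger family of games. Write $(o_p,s_p,h_p)$ for the shares of population $p$, and let $q$ denote the other population. Let $O$, $S$, and $H$ earn $0$, $g_p$, and $g_p-\kappa$, where
$$g_p=b_p(\theta_p-h_q),\qquad b_p\in[\underline b,1],\quad \theta_p\in[\underline\theta,\bar\theta]. \tag{4}$$
Put $\beta=\eta/(1+\eta)$. Assume that $\underline b>0$ and $0<\underline\theta\le\bar\theta<\beta$. Fix $\mu>0$ such that $3\mu\le\underline\theta$ and $4\mu\le\beta-\bar\theta$, and define
$$W_p=\{h_p\ge\theta_q+\mu,\ h_q\le\theta_p-\mu\},\qquad c_1=\frac\mu2,\qquad c_2=\frac{2}{\eta\underline\theta}.$$

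LEMMA 1: *Let $\kappa$ be sufficiently small, depending only on $\eta,\underline b,\underline\theta,\bar\theta,\mu$. For every $\eta$-path starting in $W_p$, there is a time $t\in[1,c_2/\kappa]$ such that:*

*(a) $h_q(t)\ge\theta_p+2\mu$ and $h_p(t)\le\theta_q-2\mu$;*

*(b) $\max(h_1,h_2)\ge\underline\theta/2$ throughout $[0,t]$;*

*(c) $o_p\le\kappa$ and $o_q\ge1-\kappa$ on a subinterval of $[0,t]$ of length $c_1/\kappa$.*

The proof is in Appendix A. The next three lemmas connect paths with finite populations, and they are proved in Appendix B.

LEMMA 2: *Let $W$ be an $\eta$-trap for $G$, with horizon $L$. There are $\xi,\varepsilon>0$ and a neighborhood $\mathcal U$ of $G$ with the following property. Let $G'\in\mathcal U$ have gains $\gamma'_e$. Let $Y$ be a jump process in $\chi$ with $Y(0)\in W$, and let $\alpha_e$ be measurable processes with values in $[\eta,1]$. Suppose that, after each stopping time $t_0$, the inequality*
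$$\sup_{t\le L}\Big\|Y(t_0+t)-Y(t_0)-\int_{t_0}^{t_0+t}\sum_e\alpha_eY_e\gamma'_e(Y)v_e\Big\|\le\xi \tag{5}$$
*fails with conditional probability at most $\pi$. Then $\mathbb P(T_\varepsilon\le k)\le k\pi$ for every integer $k\ge1$, where $T_\varepsilon$ is computed for $Y$ in $G'$.*

LEMMA 3: *Let $J$ be a counting process whose integrated intensity $I$ is at most $NR$ on a given time interval. For $\zeta>0$, the probability that $|J-I|$ exceeds $N\zeta$ somewhere on the interval is at most $2\exp(-N\min\{\zeta/2,\zeta^2/(4R)\})$.*

Given a responsive protocol, say that a constant vector $\bar\alpha$ *steers* to a strict equilibrium if the solutions of
$$\dot z=\sum_e\bar\alpha_ez_e\rho_e(z)v_e$$
converge to it, uniformly in the initial state.

LEMMA 4: *Suppose $\bar\alpha$ steers to a strict equilibrium, and let $\varepsilon>0$. There are $L_0,\xi_0>0$ and $N_0$ with the following property. Let each individual's rates equal $\rho_e$ times exogenous multipliers in $[0,1]$. Suppose that, given the past at any time $t$, all multipliers stay within $\xi_0$ of $\bar\alpha$ during $[t+1,t+1+L_0]$ with probability at least $\pi$. Then $\mathbb E\,T_\varepsilon^*\le2(1+L_0)/\pi$ for $N\ge N_0$.*

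*Moreover, in a dominance solvable game, for every $b\in(0,1]$ some vector with entries in $\{0,b\}$ steers to the equilibrium.*

PROOF OF THEOREM 1: (i) Apply Lemma 1 with $b_p=1$ and $\theta_p=\underline\theta=\bar\theta=a$. Since $S$ always earns $\kappa$ more than $H$,
$$d\ge\kappa\max(h_1,h_2). \tag{6}$$
By (a) and (b), $W_1\cup W_2$ is an $\eta$-trap with $\varrho=\min(\mu,\kappa a/2)$. Let $\xi,\varepsilon,\mathcal U$ be given by Lemma 2.

Consider a process with floor $\eta$ in a game $G'\in\mathcal U$, and choose the time unit so that $\Lambda=1$. The number $J_e$ of switches along $e$ has intensity $N\alpha_eX_e\gamma'_e(X)$, where $\alpha_e\in[\eta,1]$ is the average multiplier of the individuals concerned. Also,
$$X(t)-X(0)=N^{-1}\sum_eJ_e(t)v_e.$$
By Lemma 3, inequality (5) fails with conditional probability at most $e^{-3cN}$, for some $c>0$ and all large $N$. Lemma 2 with $k=\lceil e^{cN}\rceil$ gives the result, with $V$ the interior of the trap.

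(ii) Put $\eta=(1-r)/(1+r)$, so that $\beta=(1-r)/2$. If $r<1-2a$, the rates (2) have floor $\eta$, and $a<\beta$. Part (i) applies.

Now suppose $r>1-2a$, so that $\beta<a$. Consider the shock configuration with $A_e=0$ on the two transitions from $O$ to $H$ and $A_e=1$ on all others. After a change of time unit, the multipliers are $\eta$ and $1$, respectively. Dropping the population index,
$$\dot h=\eta o[g-\kappa]_+-h[\kappa-g]_+-\kappa h,\qquad \dot s=o[g]_+-s[-g]_++\kappa h.$$
The quantity $y=h-\eta s$ therefore satisfies
$$\dot y\le-[-g]_+\,y-\kappa h.$$
Whenever $y\ge0$, this gives $\dot y\le-\kappa y$. Hence $y(t)\le e^{-\kappa t}$. Since $s\le1-h$, we obtain $h(t)\le\beta+e^{-\kappa t}$ in both populations.

After a time that does not depend on the initial state, both gains from entry thus exceed $g_0=(a-\beta)/2$. From then on, $\dot s\ge\min(g_0,\kappa)(1-s)$. So this configuration steers to $(S,S)$. The probability that it prevails throughout $[t+1,t+1+L_0]$ is bounded away from zero, and Lemma 4 applies. *Q.E.D.*

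PROOF OF COROLLARY 1: If $0$ is not in the support of $F$, the process has a positive floor, and Theorem 1(i) applies for small $a$. Otherwise, the support contains both $0$ and some $b>0$, and Lemma 4 applies. *Q.E.D.*

The trap can lie very near the equilibrium. It contains the state obtained from $(S,S)$ by moving a share $4a/3$ of one population to $H$, and $a$ may be as small as we like.

## 5. CONVERGENCE TIME UNDER LOCAL SHOCKS

Local shocks have no floor, since a transition may be closed in every group at once. The next result shows that, in some games, waiting for such a coincidence is as fast as any other route, up to the constant in the exponent.

THEOREM 2: *Fix a responsive protocol for two-player $3\times3$ games. There are a nonempty open set of strictly supermodular, dominance solvable games, a nonempty open set $V\subset\chi$, and constants $\varepsilon,c,K_0>0$ such that, in each of these games, local shocks with $K_{\rm eff}\ge K_0$ yield*
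$$\mathbb P\big(T_\varepsilon\le e^{cK_{\rm eff}}\big)\le e^{-cK_{\rm eff}}\quad\text{whenever }X(0)\in V.$$
*In particular, with $K$ equal groups, the worst-case expectations of $T_\varepsilon$ and $T_\varepsilon^*$ are $\exp(\Theta(K))$ as $K\to\infty$, uniformly in $N$.*

With equal groups, the convergence time in these games is therefore polynomial in $N$ if and only if $K=O(\log N)$.

The proof scales down the stakes, so that shocks change many times while the state moves a little. A typical group then switches at about half its normal rate. To leave the trap, groups of substantial total size must experience atypical shocks during the same period.

PROOF OF THEOREM 2: Put $\eta=\lambda/\Lambda$, with the constants in (1). Let $G$ be any game with an $\eta$-trap $W$. Take $L,\xi,\varepsilon$, and a bounded neighborhood $\mathcal U$ from Lemma 2. We study the games $\sigma G'$, where $G'\in\mathcal U$ and $\sigma>0$ is small. Below, the constants implicit in $O(\cdot)$ do not depend on $\sigma$, $N$, $G'$, or the groups.

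In $\sigma G'$, both $\rho_e(x)$ and its Lipschitz constant in $x$ are $O(\sigma)$. Also, $\rho_e=\alpha_e\Lambda\sigma\gamma'_e$ for some $\alpha_e\in[\eta,1]$. Condition on the past at a stopping time, relabel that time $0$, and consider the horizon $L_\sigma=2L/(\Lambda\sigma)$.

Fix $e=(p,i,j)$, and write $w_k=w_k^p$. Let $X_e^k$ be the share of population $p$ that belongs to group $k$ and plays $i$. Put $\phi_k=X_e^k\rho_e(X)$, so that $\phi_k=O(\sigma w_k)$. Then
$$\frac{J_e(t)}N=\int_0^t\tfrac12X_e\rho_e(X)+D_e(t)+M_e(t),\qquad D_e(t)=\int_0^t\sum_k\big(A_e^k-\tfrac12\big)\phi_k, \tag{7}$$
where $NM_e$ is $J_e$ minus its integrated intensity.

The integrated intensity over $[0,L_\sigma]$ is $O(N)$. By Lemma 3, outside an event of probability $O(e^{-c_3N})$, with $c_3>0$, we have $\sum_e\sup|M_e|\le\xi/2$. We work outside this event, so the total number of switches is $O(N)$. Each switch changes the vector $(\phi_k)_k$ by $O(\sigma/N)$ in the $\ell^1$ norm. The total variation of this vector on $[0,L_\sigma]$ is therefore $O(\sigma)$.

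Divide $[0,L_\sigma]$ into blocks $B$ of length $\ell=\sigma^{-1/2}$ and a shorter remainder. Define
$$Z_k=\frac1{L_\sigma}\sum_B\Big|\int_B\big(A_e^k-\tfrac12\big)\Big|\in[0,1].$$
In $D_e(t)$, replace each $\phi_k$ by its value at the start of the current block, and discard the last incomplete block. The total error is $O(\ell\sigma)$. Since $\sigma L_\sigma$ is constant,
$$\sup_{t\le L_\sigma}|D_e(t)|=O\Big(\sum_kw_kZ_k+\sigma^{1/2}\Big). \tag{8}$$

Whatever the initial value of the shock,
$$\mathbb E\big[(A_e^k(t)-\tfrac12)(A_e^k(t')-\tfrac12)\big]=\tfrac14e^{-|t-t'|}.$$
Each block integral thus has second moment at most $\ell/2$, and so $\mathbb EZ_k\le\ell^{-1/2}=\sigma^{1/4}$. The $Z_k$ are independent. Hoeffding's (1963) inequality bounds the probability that $\sum_kw_kZ_k$ exceeds its mean by $y$ by $\exp(-2y^2/\sum_kw_k^2)$. Hence
$$\mathbb P\Big(\sum_kw_kZ_k>2\sigma^{1/4}\Big)\le\exp(-2\sigma^{1/2}K_{\rm eff}).$$

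Fix $\sigma$ so small that, outside these events, (8) gives $\sum_e\sup|D_e|\le\xi/2$. By (7), the process $Y(t)=X(2t/(\Lambda\sigma))$ then satisfies (5). Since $N\ge K_{\rm eff}$, the failure probability is at most $e^{-3cK_{\rm eff}}$ for some $c>0$ and all large $K_{\rm eff}$. We may assume that $\Lambda\sigma\le2$, so Lemma 2 gives the stated bound for $X$, with precision $\sigma\varepsilon$ and with $V$ the interior of $W$.

Finally, take $G=E(a,\kappa)$ with $a<\eta/(1+\eta)$ and $\kappa$ small. By Section 2, $\sigma\mathcal U$ contains an open set of games of the required kind. For large $K$, the set $V$ contains feasible states, because $N\ge K$. Proposition 1(ii) supplies the matching upper bound. *Q.E.D.*

## 6. GAMES WITHOUT BETTER REPLY CYCLES

A standard argument shows that partial shocks do no harm in a game with an exact potential $\Phi$. A switch along $e$ raises the multilinear extension of $\Phi$ by $\gamma_e/N$. For a process with floor $\eta$ and $\Lambda=1$, it follows that
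$$\max\Phi-\min\Phi\ge\eta\,\mathbb E\int_0^\infty\sum_eX_e\gamma_e(X)^2\,dt\ge\eta\,\mathbb E\int_0^\infty d(X)^2\,dt.$$
Convergence is therefore fast in the sense of AY.

An *ordinal potential* need only reproduce the sign of each unilateral payoff change (Monderer and Shapley (1996)). Its existence rules out cycles of pure better replies, which the entry game does possess. Nevertheless, it does not secure fast convergence.

THEOREM 3: *For every $\eta\in(0,1]$, there is a nonempty open set of $3\times3\times3$ games that are strictly supermodular, are dominance solvable, and have an ordinal potential, in which every learning process with floor $\eta$ is exponentially slow. For every responsive three-player protocol, the conclusions of Theorem 2 also hold on a nonempty open set of such games.*

We add a third firm to the entry game. Each firm $p$ earns $0$ from $O$ and $g_p$ from $S$, where
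$$g_1=a'(1-h_3)-h_3(h_2+\tau),\qquad g_2=a-h_1,\qquad g_3=\omega(o_1-\nu). \tag{9}$$
Strategy $H$ earns $g_p-\kappa$ for firms 1 and 2, and $g_3-\tau$ for firm 3. These expressions are multilinear, so they define a normal-form game $\Gamma_\tau$.

At pure profiles, firm 3 alone determines whether firm 1 wants to enter. When population 3 is mixed, however, that decision turns on $h_2$, and the earlier alternation reappears. The alternation in turn keeps the slowly moving third population mixed. Appendix C makes this precise.

LEMMA 5: *For every $\eta\in(0,1]$, there are $0<\kappa<a'<a<1/2$ and $\nu,\omega\in(0,1)$ such that $\Gamma_0$ has an $\eta$-trap.*

PROOF OF THEOREM 3: Let $\mathcal U$ be the neighborhood of $\Gamma_0$ given by Lemma 2. Choose $\tau\in(0,\omega(1-\nu))$ so small that $\Gamma_\tau$ lies in its interior. Against pure strategies, each firm in $\Gamma_\tau$ has one of two strict rankings:

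| Firm | $S\succ H\succ O$ | $O\succ S\succ H$ |
|---|---|---|
| 1 | firm 3 does not play $H$ | firm 3 plays $H$ |
| 2 | firm 1 does not play $H$ | firm 1 plays $H$ |
| 3 | firm 1 plays $O$ | firm 1 does not play $O$ |

*Dominance solvability.* Delete $H$ for all firms, then $O$ for firms 1 and 2, and then $S$ for firm 3.

*Supermodularity.* In the order $O<S<H$, the gain $g_1$ is nonincreasing in the strategies of firms 2 and 3. The gains $g_2$ and $g_3$ depend only on the strategy of firm 1 and are nonincreasing in it. The payoff difference between $H$ and $S$ is constant. Reversing the order for firm 1 therefore makes the game supermodular.

*Ordinal potential.* Suppose there is a cycle of pure better replies. Firm 3 can move to $H$ only when firms 1 and 3 both play $O$. Once this situation is left, it cannot recur: firm 1 moves to $O$ only when firm 3 plays $H$, and firm 3 moves to $O$ only when firm 1 does not play $O$. So firm 3 never moves to $H$ along the cycle, and hence never leaves $H$ either.

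The ranking of firm 1 is then constant along the cycle, so firm 1 never moves. The other two rankings are consequently constant as well, and nobody moves. This is a contradiction. Because all rankings are strict, minus the length of the longest better reply path from a profile is an ordinal potential.

All games near $\Gamma_\tau$ have the same rankings. Hence $\mathcal U$ contains a nonempty open set of games with all three properties, and positive scaling preserves these properties. The lower bounds in Theorems 1(i) and 2 used only the existence of a trap, so they apply here, as does Proposition 1. *Q.E.D.*

## 7. CONCLUSION

The guarantee of Arieli and Young depends on shocks that can bring a change of strategy arbitrarily close to a halt, and on those shocks being widely shared. Any positive floor on switching rates permits exponential delay in some games. Independent local shocks can cost a factor that is exponential in the number of groups. Supermodularity, dominance solvability, and an ordinal potential do not remove either obstacle, even in combination.

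These are worst-case results. The game depends on the floor or on the protocol, the initial state lies in a particular open set, and the precision $\varepsilon$ is smaller than the dominance margin. We have also confined attention to rates that are comparable to payoff gains.

One natural case falls outside both of our models. A small fixed minority might be immune to shocks, while everyone else experiences them in full. Whether such a minority can cause exponential delay is left open.

## APPENDIX A: PROOF OF LEMMA 1

By symmetry, take $p=1$. In either population, the gains are $[g]_+$ from $O$ to $S$, $[g-\kappa]_+$ from $O$ to $H$, $[-g]_+$ from $S$ to $O$, $[\kappa-g]_+$ from $H$ to $O$, and $\kappa$ from $H$ to $S$. Nobody moves from $S$ to $H$. Every $\eta$-path therefore satisfies the following almost everywhere:

- (F1) If $g\ge\kappa$, then $\dot h\ge-\kappa$ and $\dot o\le-\eta go$.
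- (F2) If $g\ge0$, then $\dot s\ge\eta\kappa h$.
- (F3) If $g\le0$, then $\dot h\le-\eta|g|h$ and $\dot o\ge\eta|g|(1-o)$.
- (F4) In all cases, $\dot o\ge-2[g]_+$.

Put $m=\underline b\mu$. All inequalities below are asserted for sufficiently small $\kappa$, uniformly over paths and over the parameters in (4).

*Step 1: Population 1 softens.* Let $t_1$ be the first time at which $h_1=\theta_2$. Before $t_1$ we have $g_2\le0$, so $h_2$ does not increase. Hence $g_1\ge m>\kappa$. By (F1) and (F2), $\dot h_1\ge-\kappa$ and $\dot s_1\ge\eta\kappa\underline\theta$. It follows that
$$\mu/\kappa\le t_1\le1/(\eta\underline\theta\kappa).$$

On $[0,\mu/(2\kappa)]$ we have $h_1\ge\theta_2+\mu/2$, and so $g_2\le-m/2$. By (F1) and (F3), at time $\mu/(2\kappa)$ both $o_1$ and $1-o_2$ are at most $\exp(-\eta m\mu/(4\kappa))\le\kappa$. Neither increases before $t_1$. This proves (c).

*Step 2: A gain from entry opens up.* Let $t_2=t_1+\kappa^{-1/3}$. At $t_1$ we have $h_2\le\kappa$. Until $h_2$ next reaches $\underline\theta/2$, we have $g_1>\kappa$, so (F1) gives
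$$h_1(t)\ge\theta_2-\kappa(t-t_1). \tag{10}$$
For such $t\le t_2$, this implies $g_2\le\kappa^{2/3}$. By (F4),
$$h_2\le1-o_2\le3\kappa^{1/3}. \tag{11}$$
So $h_2$ does not reach $\underline\theta/2$ by time $t_2$, and (10) and (11) hold on all of $[t_1,t_2]$.

In particular, $h_1\ge\underline\theta/2$ on this interval. Since $1-s_1(t_1)\le\theta_2+\kappa$, (F2) gives
$$1-s_1(t_2)\le\theta_2+\kappa-\tfrac12\eta\underline\theta\kappa^{2/3}\le\theta_2-2\kappa^{3/4}/\underline b.$$
Consequently,
$$h_1(t)\le1-s_1(t_2)\quad\text{implies}\quad g_2(t)\ge2\kappa^{3/4}. \tag{12}$$
This applies at $t=t_2$.

*Step 3: Population 2 enters and overshoots.* Let $t_3$ be the first time after $t_2$ at which one of the following holds:
$$\text{(I) } g_2=\kappa^{3/4},\qquad\text{(II) } t=t_2+\kappa^{-5/6},\qquad\text{(III) } h_2=\theta_1+3\mu.$$
We show that it must be (III).

On $[t_2,t_3]$, no mass of population 2 moves to $O$. Let $f_H$ and $f_S$ be its flows from $O$ to $H$ and from $O$ to $S$. Because $\kappa\le\kappa^{1/4}g_2$,
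$$f_H\ge\eta(1-\kappa^{1/4})o_2g_2,\qquad f_S\le o_2g_2.$$
Thus $f_H\ge\beta(1-\kappa^{1/4})(f_H+f_S)$. Now $\dot h_2\ge f_H-\kappa$ and $\dot o_2=-(f_H+f_S)$. Integrating and using (11),
$$h_2(t)\ge\beta(1-\kappa^{1/4})\big(o_2(t_2)-o_2(t)\big)-\kappa^{1/6}\ge\beta\big(1-o_2(t)\big)-\mu/2.$$
On the other hand, $h_2\le\bar\theta+3\mu\le\beta-\mu$. Since $\beta\le1/2$, these inequalities force $o_2\ge\mu$. Hence
$$\dot h_2\ge\eta(1-\kappa^{1/4})\mu\kappa^{3/4}-\kappa>\kappa^{5/6}\quad\text{on }[t_2,t_3].$$
As $h_2\le1$, this excludes (II).

It also shows that $g_1$, which is positive at $t_2$, decreases on $[t_2,t_3]$. While $g_1\ge0$, (F2) gives $h_1\le1-s_1\le1-s_1(t_2)$. Once $g_1\le0$, (F3) shows that $h_1$ does not increase. So (12) applies throughout $[t_2,t_3]$, which excludes (I).

*Step 4: Population 1 withdraws.* Let $t_4=t_3+\kappa^{-1/2}$. After $t_3$, and as long as $h_2\ge\theta_1+2\mu$, we have $g_1\le-2m$. By (F3), $\dot h_1\le-2\eta mh_1$. So (12) continues to apply, and (F1) gives $\dot h_2\ge-\kappa$. Thus $h_2$ loses at most $\kappa^{1/2}<\mu$ by time $t_4$, and these inequalities hold on all of $[t_3,t_4]$. In particular,
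$$h_1(t_4)\le\exp(-2\eta m\kappa^{-1/2})\le\mu\le\theta_2-2\mu.$$
This proves (a) with $t=t_4$. The bounds on the four steps give $1\le t_4\le c_2/\kappa$.

It remains to check (b). On $[0,t_1]$ we have $h_1\ge\underline\theta$. After $t_1$, inequality (10) keeps $h_1\ge\underline\theta/2$ until $h_2$ reaches $\underline\theta/2$, which happens during Step 3. From then on, $h_2\ge\underline\theta/2$ through time $t_4$. *Q.E.D.*

## APPENDIX B: PROOFS OF LEMMAS 2–4 AND PROPOSITION 1

PROOF OF LEMMA 2: Suppose that $Y(t_0)\in W$ and that (5) holds. Let $z$ be the $\eta$-path of $G$ that starts at $Y(t_0)$ and uses the realized multipliers $\alpha_e(t_0+\cdot)$. The right side of (3) is Lipschitz in the state and in the payoffs, with a constant $R$ that does not depend on the multipliers. Grönwall's inequality gives
$$\sup_{t\le L}\|Y(t_0+t)-z(t)\|\le\big(\xi+RL\|G'-G\|\big)e^{RL}.$$
Choose $\xi$ and $\mathcal U$ so small that this bound is at most $\varrho$, and that the deviation of $Y(t_0+t)$ in $G'$ differs from that of $z(t)$ in $G$ by less than $\varrho/2$. Put $\varepsilon=\varrho/2$. Then $Y$ lies in $W$ at some time in $[t_0+1,t_0+L]$, and its deviation exceeds $\varepsilon$ from $t_0$ through that time.

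Now start at time $0$, and repeatedly pass to the first visit to $W$ that occurs at least one time unit later. These visits are stopping times. If (5) holds after each of the first $k$ of them, counting time $0$, then $T_\varepsilon>k$. A union bound completes the proof. *Q.E.D.*

PROOF OF LEMMA 3: For each real $y$, the process $\exp(yJ-(e^y-1)I)$ is a nonnegative supermartingale starting at $1$. For $|y|\le1$, we have $e^y-1-y\le y^2$. For $y\in(0,1]$, the maximal inequality applied with $y$ and $-y$ therefore bounds the probability in question by $2\exp(-yN\zeta+y^2NR)$. Take $y=\min\{1,\zeta/(2R)\}$. *Q.E.D.*

PROOF OF LEMMA 4: Choose $\zeta>0$ so small that, within distance $2\zeta$ of the equilibrium, $d\le\varepsilon$ and each equilibrium strategy is the unique best reply. In this ball nobody abandons an equilibrium strategy, so the process cannot leave it. Choose $L_0$ so that every solution of the steering equation is within $\zeta$ of the equilibrium at time $L_0$.

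Condition on multipliers that stay within $\xi_0$ of $\bar\alpha$ for a period of length $L_0$. If $\xi_0$ is small and $N$ is large, Lemma 3 and Grönwall's inequality place the process in the ball at the end of the period, with probability at least $1/2$. Each successive period of length $1+L_0$ thus ends in the ball with conditional probability at least $\pi/2$. This proves the first assertion.

For the second, list the deleted strategies of all players in order, as $i_1,\dots,i_m$. There are $\delta>0$ and strategies $j_k\notin\{i_1,\dots,i_k\}$ such that $j_k$ earns at least $\delta$ more than $i_k$ against every profile that avoids $i_1,\dots,i_{k-1}$. Put $\bar\alpha_e=b$ on the transitions from $i_k$ to $j_k$, and $\bar\alpha_e=0$ elsewhere.

Let $y_k$ be the total mass on $i_1,\dots,i_k$, with $y_0=0$. No mass enters this set of strategies from outside it. Whenever $y_{k-1}$ is sufficiently small, the gain from $i_k$ to $j_k$ is at least $\delta/2$, and so
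$$\dot y_k\le-\tfrac12b\lambda\delta\,(y_k-y_{k-1}).$$
By induction on $k$, each $y_k$ tends to zero uniformly in the initial state. *Q.E.D.*

PROOF OF PROPOSITION 1: (i) Take $\Lambda=1$, and keep the notation $i_k,j_k,\delta,m$. In a state other than the equilibrium, let $k$ be the least index such that $i_k$ is in use, say by $l$ individuals. Call a switch from $i_k$ to $j_k$ *useful*. Useful switches occur at a total rate of at least $\eta\delta l$. All switches together occur at a rate of at most $RN$, for a constant $R\ge\eta\delta$. So the next switch is useful with probability at least $\eta\delta l/(RN)$, and the expected wait for it is at most $1/(\eta\delta)$.

An unbroken run of useful switches reaches the equilibrium in at most $mN$ steps. Its probability is at least
$$\Big(\prod_{l=1}^N\frac{\eta\delta l}{RN}\Big)^m\ge\Big(\frac{\eta\delta}{3R}\Big)^{mN}.$$
The expected time to reach the equilibrium is therefore at most $mN(\eta\delta)^{-1}(3R/(\eta\delta))^{mN}$.

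(ii) Apply Lemma 4 with $b=1$. Each shock variable takes its prescribed value throughout $[t+1,t+1+L_0]$ with conditional probability at least $\frac12(1-e^{-1})e^{-L_0}$. There are $O(K)$ such variables, and they are independent. Hence $\pi\ge e^{-O(K)}$. *Q.E.D.*

## APPENDIX C: PROOF OF LEMMA 5

*Parameters.* With $\beta=\eta/(1+\eta)$, put
$$\zeta=\frac{\beta\eta}{10},\qquad a=\bar\theta=\frac\beta2,\qquad a'=\frac{a\zeta}2,\qquad \underline\theta=\frac{a\zeta^2}4,\qquad \underline b=\frac\zeta2,\qquad \mu=\frac{\underline\theta}3.$$
These values satisfy the assumptions of Lemma 1. With $c_1,c_2$ as in that lemma, put $\nu=\eta\zeta c_1/(16c_2)$. Then $\nu\le\min(\mu,1/4)$. Fix $\kappa<\min(a',\nu/4)$ small enough for Lemma 1, and put $L=2c_2/\kappa$. We choose $\omega$ last.

*The trap.* In $\Gamma_0$ we have $g_1=h_3(\vartheta(h_3)-h_2)$, where $\vartheta(h)=a'(1-h)/h$. Define
$$P=h_3+\beta o_3,\qquad Q=s_3+\beta o_3,$$
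$$W=\{o_3\le\zeta,\ \ P\ge\zeta,\ \ Q\ge\zeta,\ \ h_1\ge a+\mu,\ \ h_2\le\vartheta(h_3)-\mu\}.$$
The first three constraints imply $h_3,s_3\ge\zeta/2$. Hence $h_3\in[\underline b,1]$ and $\vartheta(h_3)\in[\underline\theta,\bar\theta]$ on $W$. The set $W$ is closed, and it contains every state with $h_1=1$, $h_2=0$, and $h_3=s_3=1/2$.

*Populations 1 and 2.* Take an $\eta$-path starting in $W$. Compare it with the path of populations 1 and 2 that has the same initial state and multipliers, but with $h_3$ frozen at $h_3(0)$. The frozen path belongs to the family (4), with $b_1=h_3(0)$, $\theta_1=\vartheta(h_3(0))$, $b_2=1$, and $\theta_2=a$.

Two applications of Lemma 1 give a time $t^*\in[1,L]$ at which the frozen path has $h_1\ge a+2\mu$ and $h_2\le\theta_1-2\mu$. Before $t^*$, it has an interval of length $c_1/\kappa$ on which $o_1\le\kappa$, and another on which $o_1\ge1-\kappa$.

Population 3 moves at speed $O(\omega)$. By Grönwall's inequality, we can therefore fix $\omega>0$ so small that the following hold on $[0,L]$, for every path under consideration:

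- The shares of populations 1 and 2 stay within $\nu/4$ of the frozen path.
- The threshold $\vartheta(h_3)$ changes by at most $\mu/4$.
- Each of $o_3$, $P$, and $Q$ changes by at most $\zeta/4$.

The last two constraints defining $W$ then hold at $t^*$ with slack at least $\mu/2$. By Lemma 1(b) and (6), $d\ge\kappa\underline\theta/4$ on $[0,t^*]$. Writing $g^\pm=[\pm g_3]_+$, we also have
$$\int_0^{t^*}g^+\ge\frac{\omega c_1}{2\kappa},\qquad \frac{\omega\nu c_1}{2\kappa}\le\int_0^{t^*}g^-\le\frac{2\omega\nu c_2}{\kappa}. \tag{13}$$

*Population 3.* Since $\tau=0$, there is no flow between $S$ and $H$ in this population. For multipliers $\alpha_1,\dots,\alpha_4\in[\eta,1]$,
$$\dot h_3=\alpha_1o_3g^+-\alpha_2h_3g^-,\qquad \dot s_3=\alpha_3o_3g^+-\alpha_4s_3g^-.$$
We have $\dot P=(1-\beta)\dot h_3-\beta\dot s_3$ and $(1-\beta)\eta=\beta$. So the terms in $g^+$ make a nonnegative contribution to $\dot P$, and likewise to $\dot Q$. This gives
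$$\dot P\ge(\beta\eta s_3-h_3)g^-,\qquad \dot Q\ge(\beta\eta h_3-s_3)g^-,\qquad \dot o_3\le-2\eta o_3g^++g^-. \tag{14}$$

If $P(0)\ge3\zeta/2$, then $P(t^*)\ge5\zeta/4$. Otherwise, $h_3\le2\zeta$ and $o_3\le2\zeta$ throughout $[0,t^*]$, so that $s_3\ge4/5$. Then (14) gives $\dot P\ge\zeta g^-$, and (13) gives
$$P(t^*)\ge\zeta+\frac{\zeta\omega\nu c_1}{2\kappa}.$$
The same argument applies to $Q$.

If $o_3(0)\le\zeta/2$, then $o_3(t^*)\le3\zeta/4$. Otherwise, $o_3\ge\zeta/4$ throughout $[0,t^*]$, and (13) and (14) give
$$o_3(t^*)\le\zeta-\frac{\eta\zeta\omega c_1}{4\kappa}+\frac{2\omega\nu c_2}\kappa=\zeta-\frac{\eta\zeta\omega c_1}{8\kappa}.$$

All five constraints therefore hold at $t^*$ with a positive slack that does not depend on the path. The functions defining them are Lipschitz on $\{h_3\ge\zeta/4\}$. So a ball of fixed radius about the state at $t^*$ lies in $W$, and $W$ is an $\eta$-trap. *Q.E.D.*
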